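# Bayesian Quadrature Can Learn the Integral and Nothing Else

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian quadrature estimates an integral by inferring the integrand, and its posterior variance is the squared maximum mean discrepancy (MMD) of its weighted samples. We ask what samples with small MMD must reveal about the integrand besides its integral. For the Gaussian kernel in two or more dimensions, they need reveal nothing. More generally, we determine all limits of posterior covariances under noise-free point evaluation: every covariance dominated by the prior occurs. It follows that the variance reduction of Bayesian quadrature, evaluated on blocks of samples, can imitate any monotone set function. We also show that learning only the integral is impossible on the line, impossible for Matérn kernels, and incompatible with beating the Monte Carlo rate.

## 1 INTRODUCTION

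**The problem: What the samples reveal.** To estimate
$$Z=\int f\,dp,$$
Bayesian quadrature (BQ; O'Hagan, 1991) conditions a Gaussian process prior for $f$ on finitely many function values. Huszár and Duvenaud (2012) identified the posterior variance of $Z$ with the criterion of kernel herding (Chen et al., 2010), once uniform weights are replaced by optimal ones. They noted that optimal weights can be negative, and that the resulting objective is not submodular.

Herding can only drive this criterion to zero by filling the support of $p$. Its samples therefore end up determining the whole integrand there. We ask whether this remains true with optimal weights. Must samples that determine $Z$ determine $f$? If not, how little can they reveal?

The closest result that we know is due to Karvonen and Santin (2026). For Sobolev kernels and doubling targets, they show that a small MMD forces the posterior standard deviation of $f$ to be small on average under $p$. This is the key to their optimal rate for sequential Bayesian quadrature (SBQ).

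For the Gaussian kernel, earlier work shows that samples reveal a great deal: the posterior variance can collapse far from the data (Vazquez and Bect, 2010; Karvonen and Oates, 2026). A fixed number of coalescing samples can also imitate certain derivative observations (de Boor and Ron, 1990; Schaback, 2005). These always come together with derivatives of lower order. Neither mechanism lets us choose what stays unknown.

**Summary of contributions.** Our main result concerns the Gaussian kernel $k$ on $\mathbb R^d$ with $d\ge2$, which includes the experimental setting of Huszár and Duvenaud. A kernel $c$ is a limit of posterior covariances if and only if both $c$ and $k-c$ are positive semidefinite (Theorem 1). Point evaluations can therefore imitate any collection of linear measurements, with or without Gaussian noise.

We draw three consequences, each valid for every target $p$.

- There is a sequence of samples whose MMD tends to zero and whose limiting posterior is, to any prescribed accuracy on a given compact set, the prior conditioned on $Z$ alone.
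- The MMD error bound is tight for each individual integrand in the Hilbert space.
- On blocks of samples, variance reduction can imitate any monotone set function.

The main construction also works inside an arbitrarily small ball. There it reveals the integral and the values of $f$ on one line. Finally, we show how the answer changes with the kernel, the dimension and the rate of convergence.

## 2 HERDING AND BAYESIAN QUADRATURE

### 2.1 Designs as Projections

Unless stated otherwise, $d\ge2$ and $k(x,y)=e^{-|x-y|^2/2}$. Other length-scales reduce to this case by a linear change of variables. Let $\mathcal H$ be the reproducing kernel Hilbert space, $k_x=k(\cdot,x)$, and $\mu_\sigma=\int k_x\,d\sigma(x)$ for a finite signed measure $\sigma$. The target $p$ is any probability measure, and $\mu=\mu_p$.

A *design* is a finite set $X\subset\mathbb R^d$. Write $\Pi_U$ for the orthogonal projection onto a closed subspace $U$, and put
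$$V_X=\operatorname{span}\{k_x:x\in X\},\qquad R_X=I-\Pi_{V_X}.$$
The posterior covariance of $f$ and the posterior standard deviation of $Z$ are
$$k_X(x,y)=\langle R_Xk_x,k_y\rangle,\qquad \epsilon(X)=\|R_X\mu\|=\min_w\Big\|\mu-\sum_{x\in X}w_xk_x\Big\|.$$
The last expression is the optimally weighted MMD. Observing $Z$ directly, and nothing else, would give the covariance
$$k_Z(x,y)=k(x,y)-\frac{\mu(x)\mu(y)}{\|\mu\|^2}.$$

Suppose a sequence of rules has vanishing MMD and bounded $\sum_x|w_x|$, as in herding. Since $\mathcal H$ is dense in $C_0(\mathbb R^d)$, the rules converge on compactly supported continuous functions. Every neighbourhood of a point $x\in\operatorname{supp}p$ then eventually contains a sample, so $k_X(x,x)\to0$. Optimal weights need not be bounded, and this argument does not apply to them.

### 2.2 Limits of Designs

Write $U_j\to U$ if $\Pi_{U_j}g\to\Pi_Ug$ for every $g\in\mathcal H$. This convergence is metrisable, because $\mathcal H$ is separable. It implies that $\Pi_{U_j}k_x\to\Pi_Uk_x$ uniformly for $x$ in compact sets.

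Call $U$ *attainable from* $\Omega\subset\mathbb R^d$ if $V_{X_j}\to U$ for some designs $X_j\subset\Omega$. A limit of attainable subspaces is attainable.

**Lemma 1.** *Let $U_j\to U$ and $v_{i,j}\to v_i$ for $i=1,\dots,r$, where the $v_i$ are linearly independent modulo $U$. Then for large $j$ the $v_{i,j}$ are linearly independent modulo $U_j$, and*
$$U_j+\operatorname{span}_i v_{i,j}\to U+\operatorname{span}_i v_i.$$

*Proof.* The projection onto the left side is $\Pi_{U_j}$ plus the projection onto the span of the vectors $(I-\Pi_{U_j})v_{i,j}$. These converge in norm to the independent vectors $(I-\Pi_U)v_i$. ∎

### 2.3 Power Series

Multiplication by $e^{|z|^2/2}$ identifies $\mathcal H$ with the space of real power series that has the orthonormal basis
$$u_\beta(z)=z^\beta/\sqrt{\beta!},\qquad\beta\in\mathbb N_0^d$$
(Steinwart et al., 2006). Under this identification, $k_x$ becomes a positive multiple of
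$$E(x)=e^{x\cdot z}=\sum_\beta \frac{x^\beta}{\sqrt{\beta!}}\,u_\beta .$$
Thus $V_X=\operatorname{span}\{E(x):x\in X\}$.

## 3 MEASURING A SINGLE FUNCTIONAL

For a line $\ell$, let $V_\ell$ be the closed span of $\{k_x:x\in\ell\}$.

**Proposition 1.** *Let $\Omega$ be open, let $\ell$ be a line that meets $\Omega$, and let $g\in\mathcal H$. Then $V_\ell+\mathbb Rg$ is attainable from $\Omega$.*

The proof has two parts. We first find a curve along which function values reveal almost nothing beyond $V_\ell$, while values and transverse derivatives together reveal almost everything. We then sample the curve and displace a few samples, so that exactly one combination of those derivatives becomes visible.

### 3.1 A Curve that Conceals

After a rigid motion, $0\in\Omega$ and $\ell$ is the first coordinate axis. For an integer $B\ge2$, set
$$n=B^d,\qquad n_i=n+B^{i-1}\quad(2\le i\le d),\qquad \delta^2=\frac{(2/3)^n}{n!},$$
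and define
$$\gamma_s(t)=\big(t,\ (1+s)\delta t^{n_2},\ \dots,\ (1+s)\delta t^{n_d}\big).$$
Fix $\rho\in(0,1)$ so small that $\gamma_s(t)\in\Omega$ whenever $0\le t\le\rho$ and $|s|\le1$. One choice of $\rho$ serves for all $B$.

For a multi-index $\beta$, put
$$|\beta'|=\sum_{i\ge2}\beta_i,\qquad \deg\beta=\beta_1+\sum_{i\ge2}n_i\beta_i,\qquad \pi_\beta=\frac{\delta^{2|\beta'|}}{\beta!}.$$
Expanding in $s$ gives, in the norm of $\mathcal H$,
$$E(\gamma_s(t))=\sum_{j\ge0}t^j\phi_j+sD(t)+O(s^2),\qquad D(t)=\sum_{j\ge0}t^j\psi_j, \tag{1}$$
where
$$\phi_j=\sum_{\deg\beta=j}\sqrt{\pi_\beta}\,u_\beta,\qquad \psi_j=\sum_{\deg\beta=j}|\beta'|\sqrt{\pi_\beta}\,u_\beta .$$
The $\phi_j$ are orthogonal, with squared norms $a_j=\sum_{\deg\beta=j}\pi_\beta>0$.

Let $U_B$ be the closed span of the $\phi_j$. It represents function values along $\gamma_0$. Let $U_B^+$ be the closed span of the $\phi_j$ and $\psi_j$ together.

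**Lemma 2.** *As $B\to\infty$, we have $U_B\to V_\ell$ and $U_B^+\to\mathcal H$.*

*Proof.* Fix a multi-index $\alpha$ and let $j=\deg\alpha$. For $\beta$ with $\deg\beta=j$, put $r=|\alpha'|-|\beta'|$. Then
$$\beta_1=\alpha_1+\sum_{i\ge2}n_i(\alpha_i-\beta_i),\qquad n\le n_i\le n+n/B.$$
If $r<0$, then $\beta_1\le\alpha_1+|\alpha'|n/B-n$, which is impossible for large $B$. Hence $0\le r\le|\alpha'|$, and the number of such $\beta$ is bounded independently of $B$.

Suppose $r=0$ and $\beta\ne\alpha$. For large $B$, the difference $\beta_1-\alpha_1=\sum_{i\ge2}B^{i-1}(\alpha_i-\beta_i)$ is a nonzero multiple of $B$. Since $\beta_1\ge0$, this gives $\beta_1\ge B$, and so
$$\pi_\beta/\pi_\alpha\le\alpha!/B!\to0. \tag{2}$$

Suppose $r\ge1$. Then $\beta_1=rn+O(n/B)$. As $(n/B)\log n=o(n)$, Stirling's formula gives
$$\frac{\pi_\beta}{\pi_\alpha}=\Big(\frac32\Big)^{rn}\frac{(n!)^r}{(rn)!}\,e^{o(n)}=\Big(\frac{3}{2r}\Big)^{rn}e^{o(n)}. \tag{3}$$
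This ratio tends to infinity for $r=1$, and to zero for $r\ge2$.

Now $\|\Pi_{U_B}u_\alpha\|^2=\pi_\alpha/a_j$. If $|\alpha'|=0$, then for large $B$ the only index of degree $j$ is $\alpha$, so $u_\alpha\in U_B$. If $\alpha_i>0$ for some $i\ge2$, lowering $\alpha_i$ by one and raising $\alpha_1$ by $n_i$ gives an index with $r=1$. Then $\pi_\alpha/a_j\to0$ by (3). Since $V_\ell$ is the closed span of the $u_\alpha$ with $|\alpha'|=0$, we conclude that $U_B\to V_\ell$.

For the second claim, $U_B^+$ contains
$$\frac{\psi_j-(|\alpha'|-1)\phi_j}{\sqrt{\pi_\alpha}}=\sum_{\deg\beta=j}(1-r)\sqrt{\frac{\pi_\beta}{\pi_\alpha}}\;u_\beta .$$
The large terms, those with $r=1$, have cancelled. By (2) and (3) this vector tends to $u_\alpha$. As $\alpha$ was arbitrary, $U_B^+\to\mathcal H$. ∎

### 3.2 Moving Samples off the Curve

In the next two lemmas $B$ is fixed. The first shows that successive Taylor coefficients along the curve have widely separated prior variances.

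**Lemma 3.** *$a_{j+1}/a_j\to0$ as $j\to\infty$.*

*Proof.* Fix an integer $M\ge1$ and split the sum defining $a_{j+1}$ into two parts.

If $\beta_1>M$, lowering $\beta_1$ by one is an injective map to degree $j$, and it multiplies $\pi_\beta$ by more than $M$. These terms contribute at most $a_j/M$.

If $\beta_1\le M$, some $i\ge2$ has $\beta_i\ge(j+1-M)/(dn_d)$. Lower $\beta_i$ by one and raise $\beta_1$ by $n_i-1$. The resulting index $\tilde\beta$ has degree $j$, and
$$\pi_\beta\le\pi_{\tilde\beta}\,\delta^2(M+n_d)^{n_d}/\beta_i .$$
Each $\tilde\beta$ arises at most $d-1$ times, so these terms contribute $O(a_j/j)$.

Hence $\limsup_j a_{j+1}/a_j\le1/M$ for every $M$. ∎

**Lemma 4.** *For every $g\in U_B^+$, the subspace $U_B+\mathbb Rg$ is attainable from $\Omega$.*

*Proof.* Let $J_L=\operatorname{span}\{\phi_j:j<L\}$. The divided differences of $t\mapsto E(\gamma_0(t))$ at $0,h,\dots,(L-1)h$ converge to $\phi_0,\dots,\phi_{L-1}$ as $h\to0$. Thus $J_L$ is attainable, and so is its limit $U_B$. We may therefore assume $g\notin U_B$.

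By analyticity, the vectors $D(t)$ with $0<t<\rho$ have the same closed span as the $\psi_j$. Adding an element of $U_B$ to $g$ does not change $U_B+\mathbb Rg$. By Lemma 1 it therefore suffices to treat
$$g=\sum_{i=0}^m b_iD(t_i)\notin U_B,$$
with $m\ge1$ and distinct $t_i\in(0,\rho)$.

Let $A$ be the inverse Vandermonde matrix, defined by $\sum_iA_{qi}t_i^{q'}=\mathbf 1\{q=q'\}$ for $0\le q,q'\le m$. Its last row is $A_{mi}=\prod_{l\ne i}(t_i-t_l)^{-1}$, which has no zero entry. For large $L$, set
$$\tau=(a_{L+m-1}\,a_{L+m})^{1/4},\qquad s_i=\tau\,t_i^L\,b_i/A_{mi},\qquad y_i=\gamma_{s_i}(t_i).$$
All asymptotics below refer to $L\to\infty$. By Lemma 3, $\tau\to0$, so the $y_i$ lie in $\Omega$. The same lemma gives
$$\tau=o(\|\phi_{L+q}\|)\quad(0\le q<m),\qquad \sum_{q\ge m}\|\phi_{L+q}\|=o(\tau). \tag{4}$$

From (1) and (4),
$$t_i^{-L}\Big(E(y_i)-\sum_{j<L}t_i^j\phi_j\Big)=\sum_{q<m}t_i^q\phi_{L+q}+\tau\,\frac{b_i}{A_{mi}}D(t_i)+o(\tau).$$
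Here the second-order remainder in (1) contributes $O(s_i^2t_i^{-L})=O(\tau^2)$.

Apply the fixed invertible matrix $A$ to these $m+1$ vectors. Row $q<m$ gives $\phi_{L+q}+O(\tau)$, and row $m$ gives $\tau(g+o(1))$. Consequently the space $W_L=J_L+\operatorname{span}_iE(y_i)$ is spanned by $J_L$ and
$$\frac{\phi_{L+q}}{\|\phi_{L+q}\|}+o(1)\quad(0\le q<m),\qquad g+o(1). \tag{5}$$

After projection onto $J_L^\perp$, the Gram matrix of the vectors (5) tends to $\operatorname{diag}(1,\dots,1,\operatorname{dist}(g,U_B)^2)$, which is invertible. This has two consequences.

First, for large $L$ the $E(y_i)$ are independent modulo $J_L$. So $W_L$ is attainable, by Lemma 1.

Second, deleting the $o(1)$ terms in (5) changes the projection by $o(1)$ in operator norm. What remains is $J_{L+m}+\mathbb Rg$, which tends to $U_B+\mathbb Rg$. Hence $W_L\to U_B+\mathbb Rg$. ∎

*Proof of Proposition 1.* If $g\in V_\ell$, use the attainable spaces $U_B\to V_\ell$. Otherwise, Lemma 2 provides $g_B\in U_B^+$ with $g_B\to g$. The spaces $U_B+\mathbb Rg_B$ are attainable by Lemma 4, and converge to $V_\ell+\mathbb Rg$ by Lemma 1. ∎

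Taking $g=\mu$ already separates integration from inference about $f$. Any ball, for example one inside the support of $p$, contains designs with $\epsilon(X_j)\to0$ whose posterior variance has a positive limit at Lebesgue-almost every point. Indeed, $(V_\ell+\mathbb R\mu)^\perp$ contains a unit vector $v$. The limiting variance at $x$ is at least $v(x)^2$, and $v$ is a nonzero analytic function.

## 4 RELATING THE POSTERIOR COVARIANCE TO MMD

We now remove the line by moving it away, and then combine measurements.

**Proposition 2.** *Let $\Omega$ be open and unbounded, and let $g_1,\dots,g_r\in\mathcal H$ be linearly independent. There are designs $X_{1,j},\dots,X_{r,j}\subset\Omega$, pairwise disjoint for each $j$, such that*
$$V_{\bigcup_{i\in A}X_{i,j}}\to\operatorname{span}\{g_i:i\in A\}\qquad\text{for every }A\subset\{1,\dots,r\}.$$

*Proof.* Let $x'$ be the point of a line $\ell$ nearest to $x$. The functions $k_x$ and $e^{-|x-x'|^2/2}k_{x'}$ agree on $\ell$, so
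$$\|\Pi_{V_\ell}k_x\|=e^{-\operatorname{dist}(x,\ell)^2/2}.$$
Choose points $x_j\in\Omega$ tending to infinity, and lines $\ell_j$ through $x_j$ perpendicular to $x_j$. Then $V_{\ell_j}\to\{0\}$. By Proposition 1 and Lemma 1, $\mathbb Rg$ is attainable for every $g\ne0$.

Another application of Lemma 1 now gives a *replacement step*. In a finite linearly independent family, any member $g$ can be replaced by $\{k_x:x\in X\}$, for a suitable design $X\subset\Omega$, with two guarantees:

- the family remains linearly independent;
- the span of each subfamily that contained $g$ changes by as little as we wish.

Replace $g_1,\dots,g_r$ one at a time. Independence forces the designs to be disjoint. ∎

**Theorem 1.** *Let $d\ge2$, and let $\Omega\subset\mathbb R^d$ be open and unbounded.*

*(a) Every closed subspace of $\mathcal H$ is attainable from $\Omega$.*

*(b) A symmetric kernel $c$ on $\mathbb R^d$ is a locally uniform limit of posterior covariances $k_{X_j}$, with $X_j\subset\Omega$, if and only if $c$ and $k-c$ are positive semidefinite.*

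*Proof.* Proposition 2 covers finite-dimensional subspaces, and every closed subspace is a limit of these. This proves (a).

In (b), necessity holds because $k_X$ and $k-k_X$ are positive semidefinite. Conversely, the two conditions give an operator $0\preceq T\preceq I$ with $(k-c)(x,y)=\langle Tk_x,k_y\rangle$.

We use the dilation of Halmos (1950). Let $F\subset\mathcal H$ be finite-dimensional, let $T_F$ be the compression of $T$ to $F$, and let $J:F\to F^\perp$ be an isometry. The map
$$v\mapsto T_F^{1/2}v+J(I-T_F)^{1/2}v$$
is an isometry on $F$, and the projection onto its range has compression $T_F$ to $F$. Letting $F$ increase to $\mathcal H$ shows that $T$ is a weak operator limit of projections.

By (a), $T$ is then a weak operator limit of projections $\Pi_{V_{X_j}}$. These are uniformly bounded and $x\mapsto k_x$ is continuous, so $k_{X_j}\to c$ locally uniformly. ∎

### 4.1 The Integral Alone

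For the subspace $\mathbb R\mu$, Theorem 1 gives designs with $\epsilon(X_j)\to0$ and $k_{X_j}\to k_Z$. Each design does determine $f$ at its own samples, but these move off to infinity. Every fixed linear functional of $f$ that is independent of $Z$ retains its full prior variance in the limit.

Nearly the same can be done while adding samples and never discarding any.

**Corollary 1.** *For every target $p$, compact set $K$ and $\eta>0$, there are nested designs $X_1\subset X_2\subset\cdots$ such that $\epsilon(X_j)\to0$ and*
$$\Big|\lim_jk_{X_j}(x,y)-k_Z(x,y)\Big|\le\eta\qquad\text{for all }x,y\in K.$$

*Proof.* Start from $X_0=\emptyset$ and write $W_j=V_{X_j}+\mathbb R\mu$. We maintain the conditions
$$\mu\notin V_{X_j},\qquad \sup_{x\in K}\|(\Pi_{W_j}-\Pi_{\mathbb R\mu})k_x\|<\eta. \tag{6}$$

An orthonormal sequence in $\mathcal H$ tends to zero uniformly on $K$. So there is a unit vector $v\perp W_j$ such that $W_j+\mathbb Rv$ still satisfies the inequality in (6).

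Put $g=\mu+2^{-j}v$. The family consisting of $g$, $\mu$ and the $k_x$ with $x\in X_j$ is independent, and it spans $W_j+\mathbb Rv$. Apply the replacement step to $g$, and add the resulting design to $X_j$. If the replacement is accurate enough, (6) holds for $j+1$ and $\epsilon(X_{j+1})\le2^{1-j}$.

The closure of $\bigcup_jV_{X_j}$ contains $\mu$, so it equals the closure of $\bigcup_jW_j$. The claim follows from (6). ∎

### 4.2 Tightness of the Error Bound

For $f\in\mathcal H$, the error of the BQ estimate $\hat Z_X$ is $\langle f,R_X\mu\rangle$, which is at most $\|f\|\,\epsilon(X)$ in absolute value. The definition of MMD says that each design has an integrand attaining this bound. The quantifiers can also be exchanged.

**Corollary 2.** *For every target $p$ and every $f\in\mathcal H$,*
$$\sup_{X:\ \epsilon(X)>0}\frac{|Z-\hat Z_X|}{\epsilon(X)}=\|f\|.$$

*Proof.* Let $v$ be a unit vector with $\langle v,\mu\rangle\ne0$, and choose designs with $V_{X_j}\to v^\perp$. Then $R_{X_j}\mu\to\langle v,\mu\rangle v$, so the ratio tends to $|\langle f,v\rangle|$. Such $v$ are dense in the unit sphere. ∎

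## 5 SUBMODULARITY

Huszár and Duvenaud (2012) studied variance reduction through the approximate submodularity of Krause and Cevher (2010). Later guarantees rely on restricted strong convexity (Khanna et al., 2021), and small counterexamples to submodularity are known for specially chosen covariance matrices (Bogunovic et al., 2018).

If a set function is submodular, so is the function that it induces on unions of disjoint blocks. For the Gaussian kernel we can describe, up to closure, all the functions induced in this way.

**Proposition 3.** *Let $p$ be any target. Let $s$ be any nondecreasing function from subsets of $\{1,\dots,m\}$ to $[0,1]$, with $s(\emptyset)=0$. For each $\eta>0$ there are disjoint designs $X_1,\dots,X_m$ such that*
$$\left|1-\frac{\epsilon^2\big(\bigcup_{i\in S}X_i\big)}{\epsilon^2(\emptyset)}-s(S)\right|<\eta\qquad\text{for every }S\subset\{1,\dots,m\}.$$

*Proof.* We first realise $s$ with arbitrary vectors, using a real version of additive secret sharing (Benaloh and Leichter, 1988). Farràs et al. (2017) treat partial information in that setting.

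Decomposing $s$ into level sets gives $s=\sum_j\lambda_jb_j$. Here the finitely many $\lambda_j>0$ sum to one, and each $b_j$ is a nondecreasing $\{0,1\}$-valued function with $b_j(\emptyset)=0$. The zero function is allowed. Choose orthonormal vectors $v_j$ with $\sum_j\sqrt{\lambda_j}\,v_j=\mu/\|\mu\|$.

For each $j$, each $A$ with $b_j(A)=1$, and each $i\in A$, choose a vector $\xi_{j,A,i}$, so that all these vectors and the $v_j$ together are orthonormal. Let $\bar\xi_{j,A}$ be the average of $\xi_{j,A,i}$ over $i\in A$. For $0<\theta<1$, assign to block $i$ the vectors
$$g_{j,A,i}=\theta v_j+\xi_{j,A,i}-(1-\theta^2)\bar\xi_{j,A}.$$
Their $\xi$-components are linearly independent, and hence so are they. Let $G_{j,S}$ be the span of those with first index $j$ and with $i\in S$.

If $b_j(S)=1$, averaging $g_{j,S,i}$ over $i\in S$ gives $\theta v_j+\theta^2\bar\xi_{j,S}$. So $v_j$ lies within distance $\theta$ of $G_{j,S}$.

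If $b_j(S)=0$, then $S$ contains no $A$ with $b_j(A)=1$. As $\theta\to0$, the generators of $G_{j,S}$ tend to the vectors $\xi_{j,A,i}-\bar\xi_{j,A}$, with $i$ ranging over a proper subset of each $A$. These limits are linearly independent and orthogonal to $v_j$.

In both cases $\|\Pi_{G_{j,S}}v_j\|^2\to b_j(S)$. Vectors with different $j$ are orthogonal. The squared norm of the projection of $\mu/\|\mu\|$ onto $\bigoplus_jG_{j,S}$ therefore tends to $s(S)$.

Fix a small $\theta$, and use Proposition 2 to replace every $g_{j,A,i}$ by a design. Let $X_i$ be the union of the designs assigned to block $i$. ∎

For example, there are $m$ designs that together determine $Z$ almost exactly, while any $m-1$ of them leave its variance almost unchanged. The blocks may be large, so this is not a lower bound on the performance of SBQ.

## 6 DISCUSSION

### 6.1 Choice of Kernel

The fast spectral decay of the Gaussian kernel is essential. The next result is a qualitative counterpart of the estimate of Karvonen and Santin (2026), for arbitrary targets. It covers all Matérn kernels, and also some analytic ones, such as $(1+|x-y|^2)^{-a}$ with $a>d/2$.

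**Proposition 4.** *Let $k$ be a stationary kernel with a positive spectral density $S$ such that $\sup_\omega S(\omega+\theta)/S(\omega)<\infty$ for every $\theta$. If $\epsilon(X_j)\to0$, then $k_{X_j}(x,x)\to0$ for every $x\in\operatorname{supp}p$.*

*Proof.* We have $\|\mu_\sigma\|^2=\int|\hat\sigma|^2S$. Multiplying $\sigma$ by a real trigonometric polynomial $h$ replaces $\hat\sigma$ by a finite combination of its translates. Hence $\|\mu_{h\sigma}\|\le C_h\|\mu_\sigma\|$.

Take $\sigma=p-q$, where $q$ is the BQ rule on $X_j$. Since $hq$ is supported on $X_j$,
$$\|R_{X_j}\mu_{hp}\|\le C_h\,\epsilon(X_j)\to0.$$

If $g$ is orthogonal to every $\mu_{hp}$, the measure $gp$ has zero Fourier transform, so $g$ vanishes on $\operatorname{supp}p$. The closed span of the $\mu_{hp}$ therefore contains $k_x$ for each $x\in\operatorname{supp}p$. It follows that $\|R_{X_j}k_x\|\to0$. ∎

The second dimension is essential as well.

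**Proposition 5.** *For the Gaussian kernel on $\mathbb R$, $k_Z$ is not a locally uniform limit of posterior covariances unless $p$ is a point mass.*

*Proof.* Suppose $p$ is not a point mass. The map $\sigma\mapsto\mu_\sigma$ is injective, so $\mu$ is not proportional to any $k_x$. Thus $k_Z(x,x)>0$ everywhere. If $k_{X_j}\to k_Z$ locally uniformly, each bounded interval must then eventually contain no samples.

The Gaussian kernel is totally positive: $\det[k(x_i,y_l)]>0$ for any two increasing tuples of equal length (Karlin, 1968). Also
$$k_X(x,y)=\frac{\det k\big((X,x),(X,y)\big)}{\det k(X,X)}.$$
If no sample lies in the closed interval between $x$ and $y$, the same permutation sorts both tuples, so $k_X(x,y)>0$.

Hence $k_Z\ge0$ pointwise. For $x\in\operatorname{supp}p$ this gives $\int k_Z(x,y)\,dp(y)>0$. But that integral is zero by the definition of $k_Z$. ∎

### 6.2 Number of Samples

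Our construction takes several successive limits and gives no useful bound on the size of the designs. Some inefficiency is unavoidable. For the Gaussian kernel, let $\operatorname{Var}_X(\sigma)=\|R_X\mu_\sigma\|^2$ be the posterior variance of $\int f\,d\sigma$.

**Proposition 6.** *Let $X$ have $N$ points, in any dimension. Let $\sigma$ be a finite signed measure, fix a coordinate $x_i$, and suppose $m_r=\int|x_i|^r\,d|\sigma|$ is finite for $r=1,2$. Then*
$$\operatorname{Var}_X(x_i\sigma)\le\big((1+\sqrt N)\,m_1+m_2\big)\operatorname{Var}_X(\sigma)^{1/2}.$$

*Proof.* We use a commutator trace argument in the manner of Berger and Shaw (1973). In the coordinates of Section 2.3, let $M$ be multiplication by $z_i$. Its adjoint is $\partial_i$, and comparing coefficients gives
$$\|Mg\|^2=\|\partial_ig\|^2+\|g\|^2. \tag{7}$$

Write $\Pi=\Pi_{V_X}$ and $R=R_X$. Since $\partial_iE(x)=x_iE(x)$, the operator $\partial_i$ restricts to a map $T$ on $V_X$, whose adjoint there is $\Pi M$. Summing (7) over an orthonormal basis of $V_X$ gives
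$$\|T^*\|_{HS}^2+\|RM\Pi\|_{HS}^2=\|T\|_{HS}^2+N.$$
Thus $\|RM\Pi\|\le\sqrt N$.

Let $\nu_r=\mu_{x_i^r\sigma}$. Then $\partial_i\nu_1=\nu_2$, so (7) gives $\|M\nu_1\|\le m_1+m_2$. The function $MR\nu_1$ lies in $\mathcal H$ and vanishes on $X$. It therefore equals $RM\nu_1-RM\Pi\nu_1$, and has norm at most $(1+\sqrt N)m_1+m_2$. Finally,
$$\|R\nu_1\|^2=\langle R\nu_1,\partial_i\nu_0\rangle=\langle MR\nu_1,R\nu_0\rangle,$$
and the Cauchy–Schwarz inequality completes the proof. ∎

Suppose $p$ has a finite second moment and is not a point mass. Then some $\mu_{x_ip}$ is not proportional to $\mu$. If $k_{X_j}\to k_Z$, the variance $\operatorname{Var}_{X_j}(x_ip)$ has a positive limit, and Proposition 6 gives
$$\liminf_j\sqrt{|X_j|}\;\epsilon(X_j)>0.$$
A method that learns only the integral therefore cannot beat the Monte Carlo rate.

Faster convergence reveals more. Let $p$ be a finite mixture of nondegenerate Gaussians, and suppose $|X_j|^r\epsilon(X_j)\to0$ for every $r\ge0$. Iterating Proposition 6 shows that $\operatorname{Var}_{X_j}(hp)\to0$ for every polynomial $h$. Polynomials are dense in $L^2(p)$, so the $\mu_{hp}$ are dense in $\mathcal H$, and $k_{X_j}\to0$.

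| Setting | Does vanishing MMD determine $f$ on $\operatorname{supp}p$? | Source |
|---|---|---|
| Bounded total absolute weight, as in herding | Yes | Section 2.1 |
| Optimal weights, Matérn kernel | Yes | Proposition 4 |
| Gaussian kernel, Gaussian mixture target, superpolynomial rate | Yes | Proposition 6 |
| Gaussian kernel, $d\ge2$, no assumption on the rate | No, it may determine only $Z$ | Theorem 1 |

*Table 1: What a vanishing MMD implies about the integrand.*

## 7 CONCLUSIONS

We have characterised the limits of Gaussian-kernel posterior covariances in dimension at least two. The only constraint is that conditioning cannot increase covariance.

Herding and BQ minimise the same discrepancy, but a small value means different things for the two methods. With uniform weights, it certifies that the samples represent the target. With optimal weights, it may certify knowledge of a single number. An analysis of SBQ with the Gaussian kernel therefore cannot pass from small MMD to small posterior variance without using the number of samples or the way they were selected.

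### 7.1 Future Work

The designs constructed here require exact function values and very precise placement. We do not claim that SBQ selects them.

Three questions remain open.

1. Can the integral alone be learned at the rate $N^{-1/2}$ that Proposition 6 permits?
2. Which covariances are attainable from a bounded region? Proposition 1 supplies a large family, but not a classification.
3. Does Theorem 1 extend to spectral densities $e^{-|\omega|^a}$ for every $a>1$? Proposition 4 excludes $a\le1$, and we have settled $a=2$.
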